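\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ciso}{\mathbb{C}_{\mathsf{ISO}}}
\newcommand{\Cperm}{\mathbb{C}_{\mathsf{Perm}}}
\newcommand{\Csst}{\mathbb{C}_{\mathsf{SST}}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lo}{\underline{b}}
\newcommand{\hi}{\overline{b}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\begin{center}
{\bf\LARGE The Price of Polynomial Time in Permutation-based Ranking:
Sharp Rates Between the Frobenius and Max-Row Norms\par}
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

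\begin{abstract}
Ranking players from pairwise comparisons and ranking workers from their
answers both amount to sorting the rows of a noisy bivariate isotonic matrix
whose rows and columns have been permuted. We measure a ranking by the
$\ell_q$ average of its squared row errors, which is the Frobenius error at
$q=1$ and the max-row-norm error at $q=\infty$. For $n\times n$ matrices,
including strongly stochastically transitive ones, we show that the minimax
rate is $\widetilde\Theta(n^{-1}\vee n^{-1/2-1/q})$, whereas under the planted
clique conjecture no polynomial-time estimator improves on the exponent in
$n^{-1/2-1/(2q)}$. Hence there is a polynomial statistical-computational gap
for every $1<q<\infty$. We give a polynomial-time algorithm that attains the
second rate for all $q\ge3/2$. At $q=2$, the gap is therefore exactly $n^{-1}$
against $n^{-3/4}$. We also determine the minimax rate of ranking in the
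Frobenius error for rectangular matrices, and both rates, for every $q$, in the
monotone seriation model.
\end{abstract}

\section{Introduction}

Pairwise comparison data and crowd-labeling data are both governed by a matrix
of success probabilities. Classical models~\cite{BT52,DS79} give this matrix a
parametric form. \emph{Permutation-based} models~\cite{Cha15,SBGW17,SBW21}
assume only that it becomes monotone once its rows and columns are put in the
right order. The extra flexibility is nearly free from a statistical point of
view: an $n\times n$ matrix of this kind, and the ranking behind it, can be
estimated at rate $\widetilde\Theta(n^{-1})$ in the normalized squared
Frobenius norm~\cite{SBGW17}.

Whether it is also free from a computational point of view has been the central
question about these models. Mao, Pananjady and Wainwright~\cite{MPW18} attained
the rate $\widetilde O(n^{-3/4})$ in polynomial time. They asked whether a
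statistical-computational gap exists, what the fastest efficient rate is, and
what happens in related models. We answer these questions for the ranking
problem over a scale of error metrics that joins the two metrics in common use.

\paragraph{Related work.}
For matrices satisfying \emph{strong stochastic transitivity} (SST), spectral
methods and the Borda count have Frobenius error
$\widetilde O(n^{-1/2})$~\cite{SBGW17,SBW19,CM19}. After the two-dimensional
sorting algorithm of~\cite{MPW18,MPW20}, Liu and Moitra~\cite{LM20} obtained the
rate $n^{-5/6+o(1)}$, and Pilliat, Carpentier and Verzelen~\cite{PCV24} obtained
$\widetilde O(n^{-5/6})$. The second standard metric is the error of the
worst-ranked row. Its minimax rate is $\widetilde\Theta(n^{-1/2})$, and the
Borda count attains it~\cite{MPW20}.

Several conjectured gaps have since been disproved. There is none when the
column order is known~\cite{LM20,PCV23}, and none for estimating level
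sets~\cite{GCV24}. There is also none in the Frobenius error for the monotone
seriation model of Flammarion, Mao and Rigollet~\cite{FMR19}, in which only the
rows are ordered~\cite{PCV24}. Carpentier and Verzelen~\cite{CV25} survey this
work, and relate it to planted submatrix problems and their low-degree lower
bounds.

In the other direction, Shah, Balakrishnan and Wainwright~\cite{SBW19} embedded
a planted clique in an SST matrix, and deduced that efficient estimators cannot
adapt optimally to simple matrices. This does not give a gap in worst-case risk,
because the Frobenius error that a planted clique forces is no larger than the
minimax risk.

\paragraph{Our contributions.}
The error of a row is its squared distance from the row that truly holds the
rank assigned to it. Let $\loss_q$ be the normalized $\ell_q$ average of these
errors. Interpolating between the known minimax rates at $q=1$ and $q=\infty$
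suggests the rate $n^{-1/2-1/(2q)}$. We show that this is a computational
barrier, and that the statistical limit lies strictly below it.

\paragraph{Main theorem (informal)}
{\it Given about $n^2$ Bernoulli observations of an $n\times n$ SST matrix, the
minimax rate of ranking in the metric $\loss_q$ is
$\widetilde\Theta(n^{-1}\vee n^{-1/2-1/q})$. Under the planted clique
conjecture, no polynomial-time estimator attains the rate
$n^{-1/2-1/(2q)-\epsilon}$ for any $\epsilon>0$. For $q\ge3/2$, a
polynomial-time estimator attains $\widetilde O(n^{-1/2-1/(2q)})$.}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
 & $q=1$ & $q=3/2$ & $q=2$ & $q=3$ & $q=\infty$\\ \hline
minimax exponent & $1$ & $1$ & $1$ & $5/6$ & $1/2$\\
polynomial-time exponent & in $[5/6,1]$ & $5/6$ & $3/4$ & $2/3$ & $1/2$
\end{tabular}
\caption{Exponents $a$ in the rate $n^{-a}$ for the SST class. The second line
assumes the planted clique conjecture. The first and last columns were known.}
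\end{table}

Thus the three successive Frobenius exponents $1/2$, $3/4$ and $5/6$ are each
the exact limit of polynomial time, in the metrics $\loss_\infty$, $\loss_2$ and
$\loss_{3/2}$ respectively. To our knowledge, this is the first separation
between the minimax and the polynomial-time worst-case risk over the SST class
that follows from the planted clique conjecture. Our results concern the
ranking, and they do not decide whether there is a gap at the endpoint $q=1$.

The main new ingredient is statistical. We construct an estimator for which the
$k$ worst-ranked rows of an $n_1\times n_2$ matrix have total error
$\widetilde O(k+\sqrt{kn_2})$, for all $k$ at once. When $k\ll n_2$, this is far
below the entropy of the unknown column order, so the usual analysis of least
squares does not reach it. The case $k=n_1$ settles the minimax rate of ranking
in the Frobenius error when both orders are unknown and $n_1\ll n_2$.

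\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:main} states
the results and the algorithms. Section~\ref{sec:app} draws consequences for
crowd-labeling and tournaments. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $x_+=x\vee0$. Inequalities, absolute values and
positive parts of vectors and matrices are entrywise. The $i$-th row of $M$ is
$M_i$, and $M_S$ is the submatrix with rows in $S$. The letters
$C,C_0,C_1,\dots$ denote universal constants, $a\lesssim b$ means $a\le Cb$, and
$\widetilde O$, $\widetilde\Theta$ hide logarithmic factors. A \emph{dyadic
interval} is a set $\{sh+1,\dots,(s+1)h\}$ with $s$ an integer and
$h\in\{1,2,4,\dots\}$. Throughout, $n_1\ge2$ and $L=\log(2n_1n_2)$.

\section{Background and problem setup}\label{sec:setup}

\subsection{Matrix models}

A set of vectors is a \emph{chain} if it is totally ordered by $\le$. Let
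$\Ciso$ be the class of matrices in $[0,1]^{n_1\times n_2}$ whose rows form a
chain. This is the monotone seriation model. Let $\Cperm\subset\Ciso$ consist of
the matrices whose columns also form a chain. These are the bivariate isotonic
matrices with permuted rows and columns. For $n_1=n_2=n$, the SST class is
\[
\Csst=\{M\in\Cperm: M+M^\top=\one\one^\top\}.
\]
If $A$ is a matrix in $\Cperm$ with entries in $[1/2,1]$, then
\begin{equation}\label{eq:embed}
\begin{pmatrix}\tfrac12\one\one^\top & A\\
\one\one^\top-A^\top&\tfrac12\one\one^\top\end{pmatrix}\in\Csst .
\end{equation}

\subsection{Observation model}\label{sec:obs}

We use the Poissonized Bernoulli model of~\cite{MPW18}, with expected sample
size $N=\lambda n_1n_2$ for some $\lambda\in(0,1]$. Independently for each entry
$(i,j)$ of the unknown matrix $M$, we observe a $\Poi(\lambda)$ number of
independent $\Ber(M_{ij})$ variables.

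Assigning the observations at random to $B$ batches gives $B$ independent
samples. A batch contains a given entry with probability
$p=1-e^{-\lambda/B}\ge\lambda/(2B)$. For each batch, let $Y_{ij}$ be $1/p$ times
its first observation of entry $(i,j)$, or zero if there is none. Then $Y$ has
independent entries in $[0,1/p]$, and the noise $W=Y-M$ satisfies $\E W_{ij}=0$
and $\E W_{ij}^2\le1/p$.

\subsection{Error metrics}

Let $M_{(1)}\le\dots\le M_{(n_1)}$ be the sorted rows of $M$. A ranking is a
permutation $\pi$ that assigns rank $\pi(i)$ to row $i$. Define
\[
e_i(\pi)=\|M_i-M_{(\pi(i))}\|_2^2
\qquad\text{and}\qquad
\loss_q(\pi)=\bigg(\frac1{n_1}\sum_{i=1}^{n_1}
\Big(\frac{e_i(\pi)}{n_2}\Big)^q\bigg)^{1/q},\quad q\in[1,\infty].
\]
Then $\loss_1$ is the normalized Frobenius error of the ranking, as studied
in~\cite{MPW18,LM20,PCV23,PCV24}, and $\loss_\infty$ is the max-row-norm error
of~\cite{MPW20}. We control all these metrics through
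\[
R_k(\pi)=\max_{S\subset[n_1],\,|S|=k}\ \sum_{i\in S}e_i(\pi),\qquad k\in[n_1],
\]
the total error of the $k$ worst-ranked rows.

\section{Main results}\label{sec:main}

We first determine the statistical limits of ranking. We then give an efficient
algorithm and a matching computational lower bound.

\subsection{Statistical limits of estimation}

\begin{theorem}\label{thm:stat}
\textup{(a)} There is an estimator $\pihat$ such that for any $M\in\Cperm$, with
probability at least $1-(n_1n_2)^{-3}$,
\[
R_k(\pihat)\lesssim L^2\,\frac{k+\sqrt{kn_2}}{\lambda}
\qquad\text{for all }k\in[n_1].
\]
Conversely, if $k\wedge n_2\ge1/\lambda$, then every estimator satisfies
$\sup_{M\in\Cperm}\E R_k(\pihat)\gtrsim(k+\sqrt{kn_2})/\lambda$. For
$n_1=n_2\ge4$ and $\lambda=1$, the same lower bound holds over $\Csst$.

\textup{(b)} Let $\lambda=1$. The same upper and lower bounds hold over $\Ciso$,
with $k+\sqrt{kn_2}$ replaced by $k+k^{2/3}\sqrt{n_2}$.
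\end{theorem}

The estimator does not fit a matrix. It tests many pairs of rows jointly, and
returns a ranking that no test refutes. A \emph{$k$-matching} is a set
$\mu=\{(u_t,v_t)\}_{t\in[k]}$ of ordered pairs made of $2k$ distinct rows. We
write $\partial_\mu X$ for the $k\times n_2$ matrix with rows
$X_{v_t}-X_{u_t}$. A ranking $\pi$ \emph{reverses} $\mu$ if
$\pi(u_t)>\pi(v_t)$ for all $t$. A \emph{bracket} on a set $S$ of rows is a pair
of matrices $B^-,B^+\in[0,1]^{S\times n_2}$.

\paragraph{Algorithm 1 (ranking by testing matchings)}
\begin{itemize}
\item Step 0: Split the observations into two batches $Y^{(1)}$ and $Y^{(2)}$.
\item Step 1: For each set $S$ of rows of even size, use $Y^{(1)}$ to build a
list of at most $\exp(C_0|S|L^2)$ brackets on $S$.
\item Step 2: Set $x_k=(2C_0+10)kL^2$. For each $k$-matching $\mu$ and each
listed bracket on its rows, let $\theta$ be the matrix with rows
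$\theta_t=(B^+_{v_t}-B^-_{u_t})_+$. Call $\mu$ \emph{certified} if, for at least
one such bracket,
\[
\ip{\theta}{\partial_\mu Y^{(2)}}>\kappa_k(\theta)
:=3\|\theta\|_F\sqrt{x_k/p}+2x_k/p.
\]
\item Step 3: Return a ranking $\pihat$ that reverses no certified matching, or
the identity if there is no such ranking.
\end{itemize}

All weights $\theta$ are nonnegative, so a poor bracket does no harm. It
suffices that each list contain one good bracket. Define the \emph{miss} and the
\emph{width} of a bracket as
\[
\|(M_S-B^+)_+\|_F^2+\|(B^--M_S)_+\|_F^2
\qquad\text{and}\qquad
\|B^+-M_S\|_F^2+\|M_S-B^-\|_F^2 .
\]

\begin{proposition}\label{prop:meta}
Let $M\in\Ciso$. With probability at least $1-\frac12(n_1n_2)^{-3}$, the
following holds for all $k\in[n_1]$ and $\alpha,\omega\ge0$. If the list of
every even set $S$ with $|S|\le2k$ contains a bracket with miss at most $\alpha$
and width at most $\omega$, then
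\[
R_k(\pihat)\lesssim\alpha+\frac{kL^2}{\lambda}
+\sqrt{\frac{\omega\,kL^2}{\lambda}}.
\]
\end{proposition}

The width enters only under a square root. For the class $\Cperm$, we build
brackets with miss $\widetilde O(k/\lambda)$ and width
$\widetilde O((k+n_2)/\lambda)$. This is possible because the \emph{unlabeled
set} of columns of $M_S$ can be described, up to logarithmic error in each
column, with $\widetilde O(|S|)$ bits, however many columns there are
(Lemma~\ref{lem:ladder}). We enumerate these descriptions, and use $Y^{(1)}$
only to locate each column within a description.

\subsection{Efficient algorithms}

Let $\lambda=1$. Our algorithm maintains a partial order $\prec$ on the rows.
Adding relations from thresholded partial row sums and returning a topological
sort is the approach of~\cite{MPW18}. Screening the columns with rows known to
lie above and below a neighborhood, and then weighting them spectrally, are
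ideas of~\cite{LM20,PCV23,PCV24}. We add a form of these steps, and an analysis,
that bounds $R_k$ for every $k$.

Set $T=\lceil12L^2\rceil+1$ and use $5T$ batches, so that $1/p\lesssim L^2$. Let
$\tau=C_1\sqrt L/p$ for a large constant $C_1$. Let
$\mathcal D=\{2^{-s}:0\le s\le\lceil\log_2n_1\rceil\}$ and
$h_\delta=\lceil64\tau^2/\delta^2\rceil$.

\paragraph{Algorithm 2 (neighborhood sorting)}
Start with the empty order $\prec$, and with $Q(r,\delta)=[n_2]$ for all
$r\in[n_1]$ and $\delta\in\mathcal D$. Repeat the following steps for
$t=1,\dots,T$, each time with five fresh batches $Y^{(1)},\dots,Y^{(5)}$.
\begin{itemize}
\item Step 1 (neighborhoods): Let $G_t$ be the graph joining the pairs of rows
that are incomparable under $\prec$. Let $P(r)$ be the set of rows within
distance $4$ of $r$ in $G_t$. Fix a topological sort of $\prec$.
\item Step 2 (screening): For each $(r,\delta)$, consider the rows that succeed
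every row of $P(r)$ under $\prec$. Let $y^+$ be the average in $Y^{(1)}$ of the
first $h_\delta$ of them in the sort, or $y^+=\one$ if there are fewer than
$h_\delta$. Define $y^-$ in the same way from the last $h_\delta$ rows that
precede every row of $P(r)$, with default $y^-=0$. Delete from $Q(r,\delta)$
every column $j$ with $y_j^+-y_j^-<\delta/2$.
\item Step 3 (weights): For each $(r,\delta)$, restrict
$Y^{(2)},Y^{(3)},Y^{(4)}$ to $P(r)\times Q(r,\delta)$ and center each column, to
obtain $Z_1,Z_2,Z_3$. Let $w$ be a unit eigenvector for the largest eigenvalue
of $Z_1Z_2^\top+Z_2Z_1^\top$, and let $z=Z_3^\top w$, padded with zeros. The
\emph{test vectors} are $\one$ and all the vectors $|z|$ and
$\one_{Q(r,\delta)}$.
\item Step 4 (comparisons): Declare $u\prec v$ whenever
$\ip{\theta}{Y^{(5)}_v-Y^{(5)}_u}>2\tau\|\theta\|_2$ for some test vector
$\theta$, and take the transitive closure. If a cycle appears, stop and return
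the identity.
\end{itemize}
Finally, return a topological sort $\pihat$ of $\prec$.

\begin{theorem}\label{thm:alg}
Let $\lambda=1$. Algorithm 2 runs in polynomial time. For any $M\in\Ciso$, with
probability at least $1-(n_1n_2)^{-3}$,
\[
R_k(\pihat)\lesssim L^{10}\min\big\{k\sqrt{n_2},\ n_1+(kn_1)^{1/3}\sqrt{n_2}\big\}
\qquad\text{for all }k\in[n_1].
\]
\end{theorem}

The case $k=n_1$ recovers the Frobenius bound of~\cite{PCV24} for $\lambda=1$.

\subsection{Computational limits}

We assume the following standard form of the \emph{planted clique
conjecture}~\cite{Jer92,BR13}. For each fixed $\eta\in(0,1/2)$, no randomized
polynomial-time test distinguishes the random graph $G(n,1/2)$ from the same
graph with a clique planted on $\lceil n^{1/2-\eta}\rceil$ uniformly random
vertices, with both error probabilities tending to zero.

\begin{theorem}\label{thm:hard}
Assume the planted clique conjecture. Let $n_1=n_2=n$ and $\lambda=1$, and fix
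$q\in[1,\infty]$ and $\epsilon>0$. No polynomial-time estimator satisfies either
of the bounds
\[
\sup_{M\in\Csst}\E\,\loss_q(\pihat)=O\big(n^{-\frac12-\frac1{2q}-\epsilon}\big),
\qquad
\sup_{M\in\Csst}\E\,R_{\lceil\sqrt n\rceil}(\pihat)=O(n^{1-\epsilon}).
\]
\end{theorem}

The hard instance is essentially that of~\cite{SBW19}. Theorem~\ref{thm:stat}
turns it into a gap in worst-case risk. Theorem~\ref{thm:alg} shows that for
$q\ge3/2$ no instance is harder by a polynomial factor.

\begin{corollary}\label{cor:rates}
Let $n_1=n_2=n$ and $\lambda=1$. Up to logarithmic factors, the minimax risk in
the metric $\loss_q$ is $n^{-a}$, and the risk of Algorithm 2 is at most
$n^{-b}$, where
\[
a=\begin{cases}
\min\{1,\ \frac12+\frac1q\}&\text{for }\Csst\text{ and }\Cperm,\\[2pt]
\min\{\frac56,\ \frac12+\frac1q\}&\text{for }\Ciso,
\end{cases}
\qquad\quad b=\min\Big\{\frac56,\ \frac12+\frac1{2q}\Big\}.
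\]
Under the planted clique conjecture, the following statements hold.
\begin{enumerate}
\item[\textup{(a)}] For $\Csst$ and $\Cperm$, there is a polynomial
statistical-computational gap for every $q\in(1,\infty)$, and $b$ is the best
polynomial-time exponent for every $q\ge3/2$.
\item[\textup{(b)}] For $\Ciso$, the best polynomial-time exponent is $b$ for
every $q\in[1,\infty]$. There is a polynomial gap if and only if
$3/2<q<\infty$.
\end{enumerate}
\end{corollary}

\section{Applications}\label{sec:app}

In the calibration problem of crowd-labeling~\cite{MPW18}, the rows are workers
and the columns are questions with known answers. Take $\lambda=1$ and
$n_2^{1/3}\le n_1\le n_2$, and consider the unnormalized Frobenius error
$R_{n_1}$, ignoring logarithms. The minimax rate is $n_1^{3/4}n_2^{1/4}$ if the
order of difficulty of the questions is known~\cite{PCV23}. It is
$n_1^{2/3}n_2^{1/2}$ if no such order is assumed to exist~\cite{PCV24}. When the
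order exists but is unknown, the available upper bound was
$n_2\wedge n_1^{2/3}n_2^{1/2}$~\cite{MPW20,PCV24}. Theorem~\ref{thm:stat} shows
that the rate is $\sqrt{n_1n_2}$.

In a tournament one often cares most about the leading players. Take
$M\in\Csst$ and $\lambda=1$. The Borda count ranks the best $\sqrt n$ players
with total error $\widetilde O(n)$. The errors in the proof of
Theorem~\ref{thm:hard} fall on these players, so no efficient method improves
this exponent. Algorithm 1 achieves $\widetilde O(n^{3/4})$.

Similarly, suppose that a top group of players is separated from all the others
by a squared row distance of at least $E\ge CL^2$. If $k$ players are placed on
the wrong side of the cut, then $kE\le R_k$. Hence Algorithm 1 misplaces
$\widetilde O(n/E^2)$ players, whatever the rest of the matrix may be. For a
group of size of order $n^{1/2-\eta}$ and $E=\widetilde\Theta(n^{1/2-\eta})$,
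this is only $\widetilde O(n^{2\eta})$ players. By the proof of
Theorem~\ref{thm:hard}, no efficient method reliably finds even half of such a
group.

\section{Proofs}\label{sec:proofs}

In the lemmas and in all upper bounds, we relabel the rows so that
$M_1\le\dots\le M_{n_1}$. A matching is \emph{increasing} if $u_t<v_t$ for all
$t$. In that case $\partial_\mu M\ge0$.

\subsection{Some preliminary lemmas}

The first lemma collects standard tail bounds.

\begin{lemma}\label{lem:tail}
Let $W$ be an $a\times b$ submatrix of the noise of one batch, let
$\theta\in\mathbb R^{a\times b}$ be fixed, and let $x>0$. Each of the following
bounds holds with probability at least $1-2e^{-x}$:
\begin{enumerate}
\item[\textup{(a)}] $|\ip{\theta}{W}|\le2\|\theta\|_F\sqrt{x/p}+2x/p$, provided
that $|\theta_{ij}|\le1$ for all $i,j$;
\item[\textup{(b)}] $|\ip{\theta}{W}|\le\|\theta\|_F\sqrt{x/2}\,/p$;
\item[\textup{(c)}] $\|W\theta^\top\|_\op\lesssim\|\theta\|_\op\sqrt{a+x}\,/p$
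and $\|W\|_\op\lesssim\sqrt{a+b+x}\,/p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
\begin{equation}\label{eq:mgf}
\E\exp(s\ip{\theta}{W})\le\exp(s^2\|\theta\|_F^2/p)
\qquad\text{if }|s|\le p\text{ and all }|\theta_{ij}|\le1.
\end{equation}
The Chernoff bound with $s=p\wedge(\sqrt{xp}/\|\theta\|_F)$ gives (a). Part (b)
is Hoeffding's inequality. Part (c) follows by applying (b) to the bilinear
forms of the two matrices on $1/4$-nets of the unit spheres.
\end{proof}

The second lemma reduces ranking errors to reversed matchings.

\begin{lemma}\label{lem:match}
Let $M\in\Ciso$, and let $\pi$ be a ranking.
\begin{enumerate}
\item[\textup{(a)}] We have
$R_k(\pi)\le2\max_\mu\|\partial_\mu M\|_F^2$, where $\mu$ ranges over the
increasing matchings of at most $k$ pairs that $\pi$ reverses.
\item[\textup{(b)}] If $M_u\le M_v$ and $\pi(u)>\pi(v)$, then
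$e_u(\pi)+e_v(\pi)\ge\frac12\|M_v-M_u\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a set $S$ of $k$ rows, and let $S^+=\{i\in S:\pi(i)>i\}$. Attach the
interval $J_i=(i,\pi(i)]$ to each $i\in S^+$. Since $\pi$ is a bijection, the
sets
\[
U(r)=\{i:i<r\le\pi(i)\}\qquad\text{and}\qquad V(r)=\{v:\pi(v)<r\le v\}
\]
have the same size for every $r$. Process $S^+$ in decreasing order of $\pi(i)$.
When we reach $i$, every earlier $i'$ with $J_{i'}\cap J_i\ne\emptyset$ lies in
$U(\pi(i))\setminus\{i\}$. We can therefore give $i$ a partner in $V(\pi(i))$
that differs from the partners of all such $i'$.

For each partner $v$ that is used, let $u(v)$ be the smallest row assigned to
it. The intervals of the rows assigned to $v$ are disjoint and lie in
$(u(v),v]$. The corresponding vectors $M_{\pi(i)}-M_i$ are thus nonnegative,
with sum at most $M_v-M_{u(v)}$. Hence the errors of these rows sum to at most
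$\|M_v-M_{u(v)}\|_2^2$.

The pairs $(u(v),v)$ are increasing and reversed by $\pi$. They are disjoint,
because $\pi$ moves each $u(v)$ up and each $v$ down. The rows of $S$ with
$\pi(i)<i$ are handled symmetrically, which proves (a).

For (b), note that $0\le M_v-M_u\le(M_v-M_{\pi(v)})+(M_{\pi(u)}-M_u)$, and take
norms.
\end{proof}

The next lemma is the key to Theorem~\ref{thm:stat}(a). A \emph{ladder} on $S$
is a sequence of at most $n_2$ \emph{rungs} $(\lo^a,\hi^a)$, where
$\lo^a\le\hi^a$ are vectors in $[0,1]^S$ and both are nondecreasing in $a$. It
\emph{covers} $M$ if each column $x$ of $M_S$ satisfies $\lo^a\le x\le\hi^a$ for
some $a$.

\begin{lemma}\label{lem:ladder}
For each set $S$ of $m$ rows, there is a family of at most $\exp(C_0mL^2)$
ladders on $S$ such that every rung satisfies
$\|\hi^a-\lo^a\|_2^2\le CL$, and every $M\in\Cperm$ is covered by a ladder in
the family.
\end{lemma}

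\begin{proof}
Fix an ordering of $S$, and use it to identify $S$ with $[m]$. For a
nondecreasing $x\in[0,1]^m$ and a dyadic interval $I\subset[m]$, let
$c_I(x)=\lfloor\sum_{i\in I}x_i\rfloor$. The integer vector $c=c(x)$ defines a
rung by
\[
\lo_i=\max_{I:\,\max I\le i}\frac{c_I}{|I|},
\qquad
\hi_i=1\wedge\min_{I:\,\min I\ge i}\frac{c_I+1}{|I|}.
\]
Both vectors are nondecreasing functions of $c$. Since $x$ is nondecreasing, we
have $\lo\le x\le\hi$.

To bound the size of the rung, extend $x$ by zeros on the left and ones on the
right. Let $h$ be a power of two. Any $2h$ consecutive integers contain a dyadic
interval of length $h$, so
\[
\hi_i-\lo_i\le x_{i+2h}-x_{i-2h}+2/h .
\]
As $\sum_{i\in[m]}(x_{i+2h}-x_{i-2h})\le4h$, at most $4h^2$ indices have
$\hi_i-\lo_i>3/h$. For each $h\le m$, the indices with
$\hi_i-\lo_i\in(3/h,6/h]$ therefore contribute at most $144$ to
$\|\hi-\lo\|_2^2$. The remaining indices contribute at most $m(6/m)^2$. Hence
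$\|\hi-\lo\|_2^2\lesssim\log(2m)\le L$.

Now let $M\in\Cperm$, and order $S$ so that the columns of $M_S$ are
nondecreasing. These columns form a chain, so their codes $c(x)$ form a chain of
at most $n_2$ points in $\prod_I\{0,\dots,|I|\}$. The associated rungs form a
ladder that covers $M$. Let the family consist of all ladders obtained in this
way.

It remains to count them. There are at most $2m$ dyadic intervals, and their
total length $K$ is at most $m\log_2(2m)$. Any chain of codes is a subset of a
lattice path that makes $K$ unit steps, each in one of at most $2m$ directions.
So the family has at most $m!\,(2m)^K2^{K+1}\le\exp(C_0mL^2)$ members.
\end{proof}

The last lemma says that one direction carries much of the variance of a chain.
A bound of this kind also underlies the spectral step of~\cite{PCV24}.

\begin{lemma}\label{lem:rank}
If $A\in\mathbb R^{a\times b}$ has nondecreasing columns and $a\le n_1$, then
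$\|A\|_F^2\le3L\|A\|_\op^2$.
\end{lemma}

\begin{proof}
For a power of two $h\le a$, let $f_h$ and $f_h'$ be the indicators of the last
and the first $h$ coordinates, scaled to unit norm. Let $x$ be a column of $A$.
Its entries in positions $h,\dots,2h-1$ from the end are at most
$\ip{f_h}{x}/\sqrt h$. Hence $\|x_+\|_2^2\le\sum_h\ip{f_h}{x}^2$. The negative
part is bounded in the same way using $f_h'$. Summing over the columns gives
$\|A\|_F^2\le2\log_2(2a)\|A\|_\op^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:meta}}

Condition on $Y^{(1)}$. The variable $\ip{\theta}{\partial_\mu W^{(2)}}$ is a
linear form in the noise whose coefficients lie in $[-1,1]$ and have norm
$\sqrt2\|\theta\|_F$. There are at most $n_1^{2k}\exp(2C_0kL^2)$ choices of a
$k$-matching and a bracket. By Lemma~\ref{lem:tail}(a) and a union bound, with
probability at least $1-\frac12(n_1n_2)^{-3}$ we have
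\[
|\ip{\theta}{\partial_\mu W^{(2)}}|\le\kappa_k(\theta)
\]
for all $k$ and all these choices. We work on this event.

If the true ranking reverses $\mu$, then $\ip{\theta}{\partial_\mu M}\le0$, so
$\mu$ is not certified. Thus the ranking sought in Step 3 exists.

Let $\mu$ be an increasing matching of at most $k$ pairs that $\pihat$ reverses,
and let $\Delta=\partial_\mu M\ge0$. Since $\mu$ is not certified, the weights
$\theta$ of the good bracket satisfy $\ip{\theta}{\Delta}\le2\kappa_k(\theta)$.
By the definition of $\theta$,
\begin{align*}
\theta_t&\ge\Delta_t-(M_{v_t}-B^+_{v_t})_+-(B^-_{u_t}-M_{u_t})_+,\\
\theta_t&\le\Delta_t+|B^+_{v_t}-M_{v_t}|+|M_{u_t}-B^-_{u_t}|.
\end{align*}
The first line gives
$\ip{\theta}{\Delta}\ge\|\Delta\|_F^2-\sqrt{2\alpha}\,\|\Delta\|_F$, and the
second gives $\|\theta\|_F\le\|\Delta\|_F+\sqrt{2\omega}$. Therefore
\[
\|\Delta\|_F^2\le\big(\sqrt{2\alpha}+6\sqrt{x_k/p}\big)\|\Delta\|_F
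+6\sqrt{2\omega x_k/p}+4x_k/p .
\]
It follows that $\|\Delta\|_F^2\lesssim\alpha+x_k/p+\sqrt{\omega x_k/p}$. Since
$p\ge\lambda/4$, Lemma~\ref{lem:match}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

For each upper bound we specify Step 1 of Algorithm 1 and apply
Proposition~\ref{prop:meta}. We write $Y=M+W$ for the first batch.

\subsubsection{Proof of upper bound in part (a)}

Let $r^2=C_2L/p$. We take $C_2$ so large that $r^2\ge256L/p$, and that every
rung in Lemma~\ref{lem:ladder} has $\|\hi^a-\lo^a\|_2\le r/4$.

The list for $S$ has one bracket for each ladder in the family of that lemma.
To build its column $j$, let $\hat a$ minimize the Euclidean distance from
$\lo^a$ to column $j$ of $Y_S$. Let $a^-$ and $a^+$ be the smallest and largest
indices $a$ with $\|\lo^a-\lo^{\hat a}\|_2\le r$. Column $j$ of $B^-$ is
$\lo^{a^-}$, and column $j$ of $B^+$ is $\hi^{a^+}$.

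For each $S$, fix a ladder that covers $M$. Let $x$ be column $j$ of $M_S$, fix
a rung $a^*$ that contains it, and set $D_j=\|\lo^{\hat a}-\lo^{a^*}\|_2$. Column
$j$ of each of $B^-$ and $B^+$ is within distance $2r+D_j$ of $x$. If
$D_j\le r$, then $a^-\le a^*\le a^+$, and the column contributes nothing to the
miss. Otherwise, since $\lo^{\hat a}$ lies inside the bracket, the column
contributes at most $\|x-\lo^{\hat a}\|_2^2\le2D_j^2$. Hence
\begin{equation}\label{eq:misswidth}
\text{miss}\le2\Gamma_S,\qquad
\text{width}\lesssim n_2r^2+\Gamma_S,\qquad\text{where }
\Gamma_S=\sum_{j=1}^{n_2}D_j^2\,\one\{D_j>r\}.
\end{equation}

We now bound $\Gamma_S$. Take an index $a$ for which $g=\lo^a-\lo^{a^*}$ has
norm larger than $r$. If $\hat a=a$, then column $j$ of $W_S$, denoted by $W^j$,
satisfies $2\ip{W^j+x-\lo^{a^*}}{g}\ge\|g\|_2^2$. Since
$\|x-\lo^{a^*}\|_2\le r/4$, this forces $\ip{W^j}{g}\ge\|g\|_2^2/4$. By
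inequality~\eqref{eq:mgf} with $s=p/8$, that event has probability at most
$\exp(-p\|g\|_2^2/64)$. Summing over the rungs,
\[
\E\exp\Big(\frac{p}{128}D_j^2\,\one\{D_j>r\}\Big)
\le1+n_2e^{-pr^2/128}\le1+\frac1{n_2}.
\]
The columns are independent, so $\E\exp(p\Gamma_S/128)\le e$. There are at most
$n_1^m$ sets of size $m$. By Markov's inequality and a union bound, we have
$\Gamma_S\lesssim|S|L/p$ for all $S$, with probability at least
$1-\frac12(n_1n_2)^{-3}$.

By~\eqref{eq:misswidth}, Proposition~\ref{prop:meta} applies with
$\alpha\lesssim kL/\lambda$ and $\omega\lesssim(n_2+k)L/\lambda$. This gives the
claim.

\subsubsection{Proof of upper bound in part (b)}

Here $p$ is a constant. We use multiscale confidence bands in the spirit of
D\"umbgen~\cite{Dum03}, with one bracket for each ordering of $S$. Use the
ordering to identify $S$ with $[m]$. For a power of two $h$, let $I(i,h)$ be the
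dyadic interval of length $h$ that follows the one containing $i$. Let
$\overline Y_{I,j}$ be the average of $Y_{ij}$ over $i\in I$, and let
$\rho=C_3\sqrt L$ for a large constant $C_3$. Define $B^+_{ij}$ by clipping
\[
\min_{h:\,I(i,h)\subset[m]}\big(\overline Y_{I(i,h),j}+\rho/\sqrt h\big)
\]
to $[0,1]$, where an empty minimum equals $1$. Define $B^-$ symmetrically from
the preceding intervals. We analyze $B^+$ under the true ordering of $S$. The
analysis of $B^-$ is the same.

Let $\xi_{I,j}=(\sqrt{|I|}\,|\overline W_{I,j}|-\rho)_+$ and
$\zeta_{ij}=\max_h\xi_{I(i,h),j}/\sqrt h$, where an empty maximum equals $0$.
Let $x$ be column $j$ of $M_S$, extended by ones on the right. Then
\[
-\zeta_{ij}\le B^+_{ij}-x_i\le g_i+\zeta_{ij},
\qquad\text{where }g_i=\inf_{h}\big(x_{i+2h}-x_i+2\rho/\sqrt h\big).
\]
The infimum is over all powers of two, because $x_{i+2h}=1$ whenever
$I(i,h)\not\subset[m]$.

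Since $\sum_i(x_{i+2h}-x_i)\le2h$, at most $2h^{3/2}$ indices have
$g_i>3\rho/\sqrt h$. Also $g_i\le3\rho$ for all $i$. Summing over the powers of
two $h\le m^{2/3}$ gives $\sum_ig_i^2\lesssim\rho^2m^{1/3}$.

An interval of length $h$ serves at most $h$ indices $i$, so
$\sum_{i,j}\zeta_{ij}^2\le\sum_{I,j}\xi_{I,j}^2$. Lemma~\ref{lem:tail}(b) gives
$\Pr\{\xi_{I,j}>s\}\le2\exp(-2p^2(\rho^2+s^2))$, and hence
\[
\E\exp(p^2\xi_{I,j}^2)\le1+2e^{-2p^2\rho^2}\le1+(n_1n_2)^{-1}.
\]
For a fixed length $|I|$, the variables $\xi_{I,j}$ are independent. As in part
(a), with probability at least $1-\frac12(n_1n_2)^{-3}$, their squares sum to
$O(mL)$ for every $S$ and every length. Then
$\sum_{I,j}\xi_{I,j}^2\lesssim mL^2$.

Proposition~\ref{prop:meta} now applies with $\alpha\lesssim kL^2$ and
$\omega\lesssim n_2k^{1/3}L+kL^2$. This gives the claim.

\subsubsection{Proof of lower bounds}

We use a prior similar to those of~\cite{PCV23,PCV24}. Let
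$k'=1\vee\lfloor k/4\rfloor$, so that $k'\ge k/7$. Take $J$ groups of $m$
disjoint pairs of rows, with $Jm\le k'$. Let $\beta\in(0,1]$ and
$\delta\le1/(4J)$. For each group $g\in[J]$, draw $z^g\in\{0,1\}^{n_2}$ with
independent $\Ber(\beta)$ entries. Each pair in group $g$ has a \emph{low} row,
equal to $(\frac12+(g-1)\delta)\one$, and a \emph{high} row, equal to the low row
plus $\delta z^g$. Independent fair coins decide which row of each pair is high.
All other rows equal $\frac12\one$. The matrix lies in $\Ciso$, and in $\Cperm$
when $J=1$. Its entries lie in $[\frac12,\frac34]$.

We allow $\Poi(2\lambda)$ observations of each entry, which only helps the
estimator. The bound for $\Csst$ then follows by using this matrix as the block
$A$ in~\eqref{eq:embed}, with dimensions
$\lfloor n/2\rfloor\times\lceil n/2\rceil$.

Fix a pair and reveal all the other coins. Suppose that the KL divergence
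between the laws of the data under the two values of its coin is at most $1/8$.
By Pinsker's inequality, any estimator then ranks the low row above the high row
with probability at least $3/8$. Suppose also that $\beta=1$ or
$\beta n_2\ge20$, so that $\|z^g\|_2^2\ge\beta n_2/2$ with probability at least
$7/8$. The pairs contain at most $2k$ rows, so Lemma~\ref{lem:match}(b) gives
\begin{equation}\label{eq:assouad}
\E R_k(\pihat)\gtrsim Jm\,\delta^2\beta n_2 .
\end{equation}

Set $x=11\lambda\delta^2$. Two Bernoulli laws with means in $[\frac12,\frac34]$
at distance $\delta$ have $\chi^2$-divergence at most $16\delta^2/3$. Hence
changing one entry by $\delta$ has KL divergence at most $x$, and a likelihood
ratio with second moment at most $e^x$.

\paragraph{Case 1.} Take $J=1$, $m=k'$, $\beta=1$ and
$\delta^2=1/(200\lambda n_2)$. The divergence is at most $2n_2x\le1/8$,
and~\eqref{eq:assouad} gives $\E R_k(\pihat)\gtrsim k/\lambda$.

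\paragraph{Case 2.} Suppose that $n_2\ge1600m$. Take
$\beta=\frac12\sqrt{m/n_2}$ and $\delta^2=1/(200\lambda m)$, so that
$\beta n_2\ge20$. Only the group $g$ of the pair matters, and its columns are
independent. Relative to the law of column $j$ given $z^g_j=0$, the two
hypotheses have densities
\[
1-\beta+\beta\Lambda\ell_1\qquad\text{and}\qquad1-\beta+\beta\Lambda\ell_2 .
\]
Here $\ell_1$ and $\ell_2$ are the likelihood ratios for raising each entry of
the pair by $\delta$, and $\Lambda$ is that for raising the other $m-1$ high
entries. These three variables are independent with mean one. The
$\chi^2$-divergence for one column is therefore at most
\[
2\beta^2\,\E\Lambda^2\;\E(\ell_1-\ell_2)^2
\le4\beta^2e^{(m-1)x}(e^x-1)\le\frac{\beta^2}{4m}=\frac1{16n_2}.
\]
So the total KL divergence is at most $1/16$, and~\eqref{eq:assouad} gives
$\E R_k(\pihat)\gtrsim J\sqrt{mn_2}/\lambda$.

For part (a), take $J=1$ and $m=k'$. For part (b), take
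$J=\lfloor(k')^{1/3}\rfloor$ and $m=J^2$. Both choices satisfy
$\delta\le1/(4J)$. They yield the terms $\sqrt{kn_2}/\lambda$ and
$k^{2/3}\sqrt{n_2}$ respectively. If $n_2<1600m$, these terms are
$O(k/\lambda)$, and Case 1 suffices. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Each round performs polynomially many graph searches, matrix products and
eigenvector computations. Eigenvectors of inverse polynomial accuracy suffice
below. The running time is therefore polynomial.

Let $G_{T+1}$ be the final incomparability graph. Let $P_t(r)$ and
$Q_t(r,\delta)$ be the sets used in Step 3 of round $t$. The graphs and both
families of sets shrink as $t$ grows. For given $(t,r,\delta)$, write
$a=|P_t(r)|$ and $b=|Q_t(r,\delta)|$. Let $A$ be the restriction of $M$ to
$P_t(r)\times Q_t(r,\delta)$ with its columns centered, and set
$\Phi_t(r,\delta)=\|A\|_F^2$.

Apply Lemma~\ref{lem:tail}(b) and (c) to each batch conditionally on the earlier
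ones, and take a union bound. If $C_1$ is large, then with probability at least
$1-(n_1n_2)^{-3}$ the following bounds hold for all $(t,r,\delta)$:
\begin{subequations}
\begin{align}
&|\ip{\theta}{W^{(5)}_i}|\le\tau\|\theta\|_2
\quad\text{for all rows $i$ and test vectors $\theta$},\label{eq:g1}\\
&\|y^\pm-\bar y^\pm\|_\infty\le\tau/\sqrt{h_\delta}\le\delta/8,\label{eq:g2}\\
&\|Z_1Z_2^\top-AA^\top\|_\op\le\tau\sqrt a\,\|A\|_\op+\tau^2(a+\sqrt{ab}),
\label{eq:g3}\\
&\|z-A^\top w\|_2\le\tau\sqrt b,\quad\text{and}\quad
|\ip{z-A^\top w}{A_i}|\le\tau\|A_i\|_2\ \text{ for all }i\in P_t(r).
\label{eq:g4}
\end{align}
\end{subequations}
Here $\bar y^\pm$ is defined like $y^\pm$, with $M$ in place of $Y^{(1)}$. To
obtain~\eqref{eq:g3}, write $Z_s=A+\Pi W_s$, where $\Pi$ is the centering
projection, and apply Lemma~\ref{lem:tail}(c) to $W_1A^\top$, $W_2A^\top$, $W_1$
and $W_2W_1^\top$. We work on this event from now on.

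By~\eqref{eq:g1}, $u\prec v$ implies $u<v$, so no cycle appears. Moreover, if
$\{u,v\}$ is an edge of $G_{t+1}$ and $\theta$ is a test vector of round $t$,
then
\begin{equation}\label{eq:edge}
\ip{\theta}{|M_v-M_u|}=|\ip{\theta}{M_v-M_u}|\le4\tau\|\theta\|_2 .
\end{equation}

The rest of the argument uses two lemmas, which are proved below. The first
shows that each neighborhood has small variance in some round. The second shows
that screening leaves few columns on average.

\begin{lemma}\label{lem:progress}
For each $(r,\delta)$, there is a round $t=t(r,\delta)\le T$ in which
$\Phi_t(r,\delta)\le C_4L^2\tau^2(a+\sqrt{ab})$.
\end{lemma}

\begin{lemma}\label{lem:cells}
For each $(t,\delta)$, there are a partition of the rows into cells
$\mathcal C_1,\dots,\mathcal C_K$ and numbers $a_m,b_m$ with the following
properties. If $r\in\mathcal C_m$, then $|P_t(r)|\le a_m$ and
$|Q_t(r,\delta)|\le b_m$, and $P_t(r)$ contains both ends of every edge of $G_t$
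that meets $\mathcal C_m$. Moreover,
\[
\sum_ma_m\le9n_1
\qquad\text{and}\qquad
\sum_mb_m\Big(1\wedge\frac{a_m}{h_\delta}\Big)\le\frac{200n_2}{\delta}.
\]
\end{lemma}

Let $\mu$ be an increasing matching of at most $k$ pairs that $\pihat$ reverses,
and let $\Delta=\partial_\mu M$. Its pairs are edges of $G_{T+1}$, and hence of
every $G_t$. Inequality~\eqref{eq:edge} with $\theta=\one$ shows that
\begin{equation}\label{eq:borda}
\|\Delta\|_F^2\le\sum_{i,j}\Delta_{ij}\le4\tau k\sqrt{n_2}.
\end{equation}
By Lemma~\ref{lem:match}(a), this proves the first bound of the theorem. It also
proves the second when $k\le\sqrt{n_1}$.

Fix $\delta\in\mathcal D$, and let $V_\delta$ be $\delta^2$ times the number of
entries of $\Delta$ that are at least $\delta$. Group the pairs $(u,v)$ of $\mu$
by the round $t=t(u,\delta)$ and by the cell $\mathcal C_m$ that contains $u$ in
that round. Consider one group, and let $r$ be the first row of one of its
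pairs. By Lemma~\ref{lem:cells}, all pairs of the group lie in $P_t(r)$.

Suppose that $M_{vj}-M_{uj}\ge\delta$ for one of these pairs. In every round up
to $t$ we have $\bar y^-\le M_u\le M_v\le\bar y^+$. By~\eqref{eq:g2}, column $j$
survives screening, so $j\in Q_t(r,\delta)$. This gives two bounds on the
contribution of the group to $V_\delta$. Since the pairs are disjoint, it is at
most
\[
2\Phi_t(r,\delta)\lesssim L^2\tau^2\big(a_m+\sqrt{a_mb_m}\big).
\]
By~\eqref{eq:edge} with $\theta=\one_{Q_t(r,\delta)}$, it is also at most
\[
a_m\cdot4\delta\tau\sqrt{b_m}\lesssim\tau^2\sqrt{a_mb_m}\,\sqrt{a_m/h_\delta}.
\]
We take the smaller bound, sum over cells and rounds, and apply the
Cauchy--Schwarz inequality with Lemma~\ref{lem:cells}:
\[
V_\delta\lesssim L^2\tau^2\sum_{t=1}^T\sum_m
\Big(a_m+\sqrt{a_m\,b_m(1\wedge a_m/h_\delta)}\Big)
\lesssim L^9\big(n_1+\sqrt{n_1n_2/\delta}\big).
\]

The entries of $\Delta$ in $[\delta,2\delta)$ contribute at most $4V_\delta$ to
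$\|\Delta\|_F^2$. By~\eqref{eq:borda}, those below a level
$\delta_0\in\mathcal D$ contribute at most $4\delta_0\tau k\sqrt{n_2}$. Thus
\[
\|\Delta\|_F^2\lesssim
L^{10}\big(\delta_0k\sqrt{n_2}+n_1+\sqrt{n_1n_2/\delta_0}\big).
\]
For $k\ge\sqrt{n_1}$, choose $\delta_0$ within a factor of two of
$(\sqrt{n_1}/k)^{2/3}$. Lemma~\ref{lem:match}(a) then completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:progress}}

Suppose that the stated bound fails in round $t$, and let $s=\|A\|_\op$. By
Lemma~\ref{lem:rank},
\begin{equation}\label{eq:snr}
s^2\ge\frac{\Phi_t}{3L}\ge\frac{C_4}{3}L\tau^2(a+\sqrt{ab}).
\end{equation}
For large $C_4$, the right side of~\eqref{eq:g3} is at most $s^2/4$. Hence
$\|A^\top w\|_2^2\ge s^2/2$. The unit vector $g=A^\top w/\|A^\top w\|_2$ then
satisfies $\|Ag\|_2^2\ge(w^\top Ag)^2\ge s^2/2$.

Each $i\in P_{t+1}(r)$ is joined to $r$ by at most four edges of $G_{t+1}$.
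Inequality~\eqref{eq:edge} with $\theta=|z|$, together with~\eqref{eq:g4}, gives
\[
|\ip{z}{A_i-A_r}|\le16\tau\|z\|_2\le16\tau(s+\tau\sqrt b).
\]
Set $c=\ip{z}{A_r}/\|A^\top w\|_2$. Using~\eqref{eq:g4} again, we obtain
$|\ip{g}{A_i}-c|\lesssim\tau(s+\tau\sqrt b+\|A_i\|_2)/s$. By~\eqref{eq:snr}, for
large $C_4$,
\[
\sum_{i\in P_{t+1}(r)}(\ip{g}{A_i}-c)^2
\le C\Big(a\tau^2+\frac{ab\tau^4}{s^2}+L\tau^2\Big)\le\frac{s^2}4 .
\]

The mean minimizes the sum of squared distances, and deleting columns only
lowers that sum. Splitting each $A_i$ along $g$ and its orthogonal complement,
we find
\[
\Phi_{t+1}\le\sum_{i\in P_{t+1}(r)}\|A_i-cg\|_2^2
\le\frac{s^2}4+\Phi_t-\|Ag\|_2^2\le\Big(1-\frac1{12L}\Big)\Phi_t .
\]
If the bound failed in all $T$ rounds, we would have
$\Phi_T\le n_1n_2e^{-L}<1$. This contradicts its failure in round $T$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cells}}

Build the cells as consecutive intervals, from left to right. If $c$ is the
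first row not yet covered, the next cell is $[c,v]$, where $v$ is the largest
row such that $G_t$ has an edge $\{u,v\}$ with $u\le c<v$. If there is no such
edge, the cell is $\{c\}$. By construction, every edge joins rows in the same
cell or in consecutive cells. Cells with indices outside $[K]$ are taken to be
empty.

A row $i$ strictly between the ends of an edge $\{u,v\}$ is adjacent to $u$ or
to $v$, since otherwise $u\prec i\prec v$. So any two rows of a cell are within
distance $3$. For $r\in\mathcal C_m$, the set $P_t(r)$ therefore contains both
ends of every edge that meets $\mathcal C_m$. It is contained in
$\mathcal C_{m-4}\cup\dots\cup\mathcal C_{m+4}$. Let $a_m$ be the size of this
union, so that $\sum_ma_m\le9n_1$.

Write $h=h_\delta$. Let $X_s$ be the largest row of $M$ in cell $s$, with
$X_s=0$ for $s\le0$ and $X_s=\one$ for $s>K$. Let $m^+$ be the smallest index
such that cells $m+6,\dots,m^+$ together contain at least $h$ rows, and set
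$m^+=K$ if there is none. In the first case, these rows succeed every row of
$P_t(r)$ under $\prec$, and they precede every row in cells $m^+ +2$ and beyond.
So the rows averaged in $y^+$ lie in cells of index at most $m^+ +1$. In both
cases, $\bar y^+\le X_{m^++1}$.

Symmetrically, let $m^-$ be the largest index such that cells $m^-,\dots,m-6$
contain at least $h$ rows, and set $m^-=1$ if there is none. Then
$\bar y^-\ge X_{m^--2}$. By~\eqref{eq:g2}, each $j\in Q_t(r,\delta)$ satisfies
$\bar y_j^+-\bar y_j^-\ge\delta/4$. Hence
\[
|Q_t(r,\delta)|\le b_m:=\frac4\delta\sum_{s=m^--1}^{m^++1}\|X_s-X_{s-1}\|_1 .
\]

Since $\sum_s\|X_s-X_{s-1}\|_1=n_2$, it remains to show that for each $s$,
\[
\sum_{m:\ m^--1\le s\le m^++1}(1\wedge a_m/h)\le50 .
\]
Consider the terms with $m\le s$, and let $m_0$ be the smallest such index.
Since $m_0^+\ge s-1$, cells $m_0+6,\dots,s-2$ contain fewer than $h$ rows. The
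numbers $a_m$ with $m_0+10\le m\le s-6$ therefore sum to at most $9h$. There are
at most $16$ other indices in $[m_0,s]$. So these terms total at most $25$. The
terms with $m\ge s$ are handled symmetrically. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We may assume that $\epsilon<1$. Set $\eta=\epsilon/3$,
$\kappa=\lceil n^{1/2-\eta}\rceil$ and $\gamma=1/(20\log n)$. Suppose that an
estimator $\pihat$ satisfies one of the two bounds. We use it to detect a clique
of size $\kappa$ in a graph on $n$ vertices.

Call the first $\lfloor n/2\rfloor$ vertices \emph{left} and the others
\emph{right}, and let $H$ be the adjacency matrix between the two sides. Under
the null hypothesis, $H$ equals a matrix $H^0$ of independent fair bits. Under
the alternative, $H$ is obtained from $H^0$ by setting a block $U\times V$ to
one, where $\kappa/3\le|U|,|V|\le\kappa$ with probability $1-o(1)$.

\paragraph{Generating the observations.}
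We use a rejection kernel, as in~\cite{MW15,BBH18}. Draw independent counts
$N_{ij}\sim\Poi(1)$ for all $i,j\in[n]$. If $i$ and $j$ are on the same side,
use fair bits as the observations of entry $(i,j)$.

For $i$ left and $j$ right, let $m=N_{ij}+N_{ji}$. With probability $1-o(1)$,
all these sums are at most $6\log n$; otherwise we abort. Let
$P_0=\Ber(\frac12)^{\otimes m}$ and $P_1=\Ber(\frac12+\gamma)^{\otimes m}$. Since
$(1+2\gamma)^m\le2$, the measure $2P_0-P_1$ is a probability distribution. It
has polynomially many atoms, so it can be sampled efficiently. Draw $m$ bits
from $P_1$ if $H_{ij}=1$, and from $2P_0-P_1$ otherwise. If $H_{ij}$ is a fair
bit, the result has law $P_0$. Use the first $N_{ij}$ bits as the observations
of $(i,j)$, and the complements of the others as the observations of $(j,i)$.

Under the alternative, given $(U,V)$, the output is within total variation
distance $o(1)$ of our observation model. The underlying matrix
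is~\eqref{eq:embed} with $A=\frac12\one\one^\top+\gamma\one_U\one_V^\top$.

\paragraph{The estimator finds half of $U$.}
The rows in $U$ are the largest rows of this matrix, and each is at squared
distance at least $\gamma^2\kappa/3$ from every row outside $U$. Let
$\widehat U$ be the set of left vertices among the $\kappa$ rows that $\pihat$
ranks highest. Every $i\in U\setminus\widehat U$ has
$e_i(\pihat)\ge\gamma^2\kappa/3$. If $|U\cap\widehat U|<|U|/2$, there are at
least $\kappa/6$ such rows, and so
\[
\loss_q(\pihat)\ge\Big(\frac{\kappa}{6n}\Big)^{1/q}\frac{\gamma^2\kappa}{3n}
\gtrsim\frac{n^{-\frac12-\frac1{2q}-2\eta}}{\log^2n}
\qquad\text{and}\qquad
R_{\lceil\sqrt n\rceil}(\pihat)\gtrsim\frac{n^{1-2\eta}}{\log^2n}.
\]
Since $2\eta<\epsilon$, Markov's inequality shows that this has probability
$o(1)$. Thus $|U\cap\widehat U|\ge\kappa/6$ with probability $1-o(1)$.

\paragraph{The test.}
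Declare a clique if at least $\kappa/6$ right vertices $j$ satisfy
$\sum_{i\in\widehat U}(H_{ij}-\frac12)\ge\kappa/24$.

For a set $X$ of at most $\kappa$ left vertices, call column $j$
\emph{exceptional} if $|\sum_{i\in X}(H^0_{ij}-\frac12)|\ge\kappa/24$. For fixed
$X$, the columns are exceptional independently, each with probability at most
$2e^{-\kappa/288}$. The probability that some $X$ has $s$ exceptional columns is
at most $n^\kappa(2ne^{-\kappa/288})^s$. This tends to zero for
$s=\lceil600\log n\rceil$.

Under the null hypothesis, taking $X=\widehat U$ shows that the test declares no
clique, with probability $1-o(1)$. Under the alternative, take
$X=\widehat U\setminus U$. Every $j\in V$ that is not exceptional has a sum of at
least $\kappa/12-\kappa/24$, and there are at least $\kappa/3-s\ge\kappa/6$ such
vertices. Both error probabilities tend to zero, which contradicts the
conjecture. \qed

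\subsection{Proof of Corollary~\ref{cor:rates}}

The $k$-th largest row error is at most $R_k/k$. Up to logarithmic factors,
Theorem~\ref{thm:stat}(a), Theorem~\ref{thm:stat}(b) and Theorem~\ref{thm:alg}
bound it by
\[
n^{1/2}k^{-1/2},\qquad n^{1/2}k^{-1/3}\qquad\text{and}\qquad
n^{1/2}\wedge n^{5/6}k^{-2/3}
\]
respectively. Summing the $q$-th powers over $k\in[n]$ gives the upper bounds.
The failure events are negligible, since $\loss_q\le1$.

The minimax lower bounds follow from Theorem~\ref{thm:stat} and the inequality
$\loss_q\ge(k/n)^{1/q}R_k/(kn)$, applied with $k=1$ and $k=n$. Finally,
Theorem~\ref{thm:hard} applies to all three classes, because
$\Csst\subset\Cperm\subset\Ciso$. Comparing exponents gives parts (a) and (b).
\qed

\section{Discussion}

Under the planted clique conjecture, ranking in the SST model has a
statistical-computational gap in every metric $\loss_q$ strictly between the
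Frobenius and max-row norms, and we have found its exact size for $q\ge3/2$.
Three questions are not settled here.
\begin{itemize}
\item What is the best polynomial-time exponent over $\Csst$ for $1\le q<3/2$?
Algorithm 2 never uses the order of the columns. By
Corollary~\ref{cor:rates}, any algorithm with an exponent above $5/6$ must use
it.
\item Does the planted clique conjecture imply a gap at $q=1$? There the barrier
of Theorem~\ref{thm:hard} coincides with the minimax rate, so a different hard
instance would be needed.
\item What are the computational limits when $\lambda$ is polynomially small?
Theorem~\ref{thm:stat}(a) covers this regime, but Theorems~\ref{thm:alg}
and~\ref{thm:hard} do not.
\end{itemize}

\end{document}
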